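\documentclass{amsart}
\usepackage{amssymb}
\usepackage{tikz}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Unknotting sets and prime knots]{Unknotting sets, connected sums, and prime satellite knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Applebaum et al.\ have shown that, under several hypotheses on the knots $K_1$ and $K_2$, their connected sum can be unknotted by $u(K_1)+u(K_2)$ crossing changes, each of which gives a prime knot when made on its own. We give a short proof that uses only textbook material and treats all the crossings in the same way. It applies to any two non-trivial knots, and so also confirms their conjecture that 2-bridge summands need not be excluded.
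\end{abstract}

\maketitle

\section{Introduction}

Crossing changes are among the most basic operations on knots. We work with smooth knots in $S^3$. A knot is \emph{composite} if it is the connected sum of two non-trivial knots, and \emph{prime} if it is neither trivial nor composite. Our general references are Lickorish~\cite{Lickorish-book} and Rolfsen~\cite{Rolfsen}.

\subsection{Unknotting sets}
Let $C$ be a set of crossings in a diagram of a knot $K$. For $A \subseteq C$, we write $K(A)$ for the knot obtained by changing the crossings in $A$, and we abbreviate $K(\{c\})$ to $K(c)$. We call $C$ an \emph{unknotting set} if $K(C)$ is trivial. The \emph{unknotting number} $u(K)$ is the least size of an unknotting set in any diagram of $K$.

\subsection{Connected sums}
It was long conjectured that $u$ is additive under connected sum. This would follow if every unknotting set for $K_1 \# K_2$ contained a crossing change that can be moved off the connected sum sphere. Applebaum, Blackwell, Davies, Edlich, Juh\'asz, Lackenby, Toma\v{s}ev, and Zheng~\cite{Applebaum} have ruled out this approach, and Brittenham and Hermiller~\cite{BH} have since disproved additivity itself. We will prove the following.

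\begin{thm}\label{thm:sum}
Let $K_1$ and $K_2$ be non-trivial knots. Then some diagram of $K = K_1 \# K_2$ has an unknotting set $C$ such that $|C| = u(K_1)+u(K_2)$ and $K(c)$ is prime for every $c \in C$.
\end{thm}

The main theorem of Applebaum et al.~\cite[Theorem~1.3]{Applebaum} reaches this conclusion under three further hypotheses:
\begin{enumerate}
\item both summands are prime and neither is 2-bridge;
\item each $K_i$ has an unknotting set of size $u(K_i)$, no single member of which turns $K_i$ into $K_i \# J$ with $J$ non-trivial;
\item at least one summand has unknotting number greater than one.
\end{enumerate}
They conjecture that the 2-bridge condition can be dropped~\cite[Section~4.1]{Applebaum}. In fact, even the connected sum plays no role.

\begin{restatable}{thm}{general}\label{thm:general}
Let $C$ be an unknotting set in a diagram of a knot $K$, and suppose that $K(c)$ is non-trivial for every $c \in C$. Then some diagram of $K$ has an unknotting set $C'$ such that $|C'| = |C|$ and $K(c)$ is prime for every $c \in C'$.
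\end{restatable}

To deduce Theorem~\ref{thm:sum}, take the connected sum of diagrams realising $u(K_1)$ and $u(K_2)$, and let $C$ be the union of the two unknotting sets. Each $K(c)$ has $K_1$ or $K_2$ as a summand, so it is non-trivial, and Theorem~\ref{thm:general} applies.

\subsection{Constructing prime knots}
The proof in~\cite{Applebaum}, which is the only earlier one that we know of, rearranges the crossings by finger moves and cuts each resulting knot into two tangles. These are shown to be prime case by case, using the hypotheses above, Menasco's theorem on alternating links~\cite{Menasco}, and an extension of Lickorish's theorem on prime tangles~\cite{Lickorish-prime}.

We instead place $K$ in an unknotted solid torus and tie the solid torus into a trefoil. We arrange that $K$, $K(C)$, and each $K(e)$ with $e \neq c$ miss a meridian disc, so that they are unaffected, while $K(c)$ becomes prime. The crossings can then be dealt with one at a time.

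The ingredients have well-known precedents. Baader~\cite{Baader-note,Baader-Vassiliev} has varied the middle knot in a sequence of two crossing changes by moves that are undone by either change. Kawauchi's almost identical imitations~\cite{Kawauchi} are modifications in a similar spirit. Knotting a solid torus is often called infection; see Cochran~\cite[Section~8]{Cochran}. Its use to produce prime knots follows Livingston~\cite{Livingston}, who extended work of Schubert. The first part of Lemma~\ref{lem:circle} adapts a familiar proof that the Whitehead link is not split, and the second is the observation behind the lower bound on $u$ due to Ma and Qiu~\cite{Ma-Qiu}. We do not rely on the results of any of these papers.

\section{Some background on knot complements}

We use the following classical facts. By Alexander's theorems, knot complements and solid tori are irreducible, and every torus in $S^3$ bounds a solid torus. By the loop theorem, a two-sided incompressible surface is $\pi_1$-injective. The exterior of a non-trivial knot has incompressible boundary. Hence the (zero-framed) longitude of a non-trivial knot is non-trivial in the knot group, and a knot in a knotted solid torus that meets every meridian disc is non-trivial.

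\begin{defn}
A \emph{local knot} of a knot $J$ is a 3-ball $Q$ such that $Q \cap J$ is a single properly embedded arc that is knotted in $Q$.
\end{defn}

So $J$ is composite exactly when some sphere bounds a local knot on both sides.

\begin{lem}\label{lem:longitude}
A loop that is freely homotopic in $S^3 \setminus J$ to the longitude of $J$ meets every local knot $Q$ of $J$.
\end{lem}

\begin{proof}
The group of $J$ is the amalgam $G_1 *_{\langle \mu \rangle} G_2$ of the groups of the summands inside and outside $Q$, where $\mu$ is a meridian. Abelianising $G_2$ gives a retraction onto $G_1$. This kills every loop outside $Q$ that has linking number zero with $J$. However, it sends the longitude of $J$ to the longitude of the inner summand, which is non-trivial.
\end{proof}

\begin{lem}\label{lem:innermost}
Let $J$ be a knot in the interior of a compact 3-manifold $M \subseteq S^3$, with $M \setminus J$ irreducible. Let $F$ be a compact, properly embedded, incompressible surface in $M \setminus J$, all of whose loops have linking number zero with $J$. Then any sphere $S$ in the interior of $M$ that meets $J$ transversely in two points can be moved off $F$ by an isotopy of $M$ fixing $J$.
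\end{lem}

\begin{proof}
Make $S$ transverse to $F$. No curve of $S \cap F$ separates the two points of $S \cap J$ in $S$, as it would link $J$ once. So, if $S \cap F \neq \emptyset$, some curve bounds an innermost disc in $S \setminus J$. It also bounds a disc in $F$, and the two discs together bound a ball in $M \setminus J$. Pushing $S$ across this ball reduces the number of curves in $S \cap F$.
\end{proof}

\section{Prime knots from unknotting sets}

\subsection{The circle around a crossing}
Let $e$ be a crossing in a diagram of a knot $L$, and let $B_e$ be a small ball about $e$, in whose interior the crossing change takes place. Let $\delta_e \subset \partial B_e$ be the circle around $e$ that passes over both ends of the over-strand and under both ends of the under-strand; see Figure~\ref{fig:circle}. It bounds a disc $D_e \subset B_e$ that is disjoint from the knot \emph{after} $e$ is changed. In particular, $\operatorname{lk}(\delta_e, L) = 0$.

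\begin{figure}[ht]
\begin{tikzpicture}[thick]
\draw (-1.2,0) -- (-0.82,0) (-0.58,0) -- (0.58,0) (0.82,0) -- (1.2,0);
\draw (0,-1.2) -- (0,-0.12) (0,0.12) -- (0,1.2);
\draw[blue] (-80:0.7) arc (-80:80:0.7) (100:0.7) arc (100:260:0.7);
\node at (0.8,0.75) {$\delta_e$};
\begin{scope}[xshift=4.5cm]
\fill[blue!10] (0,0) circle (0.7);
\draw (-1.2,0) -- (-0.82,0) (0.82,0) -- (1.2,0);
\draw[densely dotted] (-0.58,0) -- (-0.12,0) (0.12,0) -- (0.58,0);
\draw (0,-1.2) -- (0,1.2);
\draw[blue] (-80:0.7) arc (-80:80:0.7) (100:0.7) arc (100:260:0.7);
\node at (0.85,0.75) {$D_e$};
\end{scope}
\end{tikzpicture}
\caption{Left: the knot $L$ and the circle $\delta_e$. Right: once $e$ is changed, the disc $D_e$ lies between the two strands.}
\label{fig:circle}
\end{figure}

\begin{lem}\label{lem:circle}
The circles $\delta_e$ have the following properties.
\begin{enumerate}
\item\label{it:disc} No $\delta_e$ bounds an embedded disc in $S^3 \setminus L$.
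\item\label{it:generate} If $E$ is an unknotting set for $L$, then the longitude of $L$ is a product in $\pi_1(S^3 \setminus L)$ of conjugates of the $\delta_e^{\pm 1}$ with $e \in E$.
\end{enumerate}
\end{lem}

\begin{proof}
For \eqref{it:disc}, consider the double cover $S^3 \to S^3$ branched along $\delta_e$. The knot $L$ lifts to a two-component link. The loop that follows $L$ from $e$ back to $e$ links $\delta_e$ once, so the two strands in each lift of the crossing lie on different components. Changing $e$ lifts to two crossing changes of the same sign, and so alters the linking number of the two components by $\pm 2$. If a knot misses a disc bounded by $\delta_e$, then this linking number is zero, since the preimage of the disc is a sphere separating the two lifts. This is the case after $e$ is changed, so it is not the case for $L$.

For \eqref{it:generate}, let $a$ be the Wirtinger generator of the over-strand at $e$, and let $b$ and $b' = a^{\pm 1} b a^{\mp 1}$ be those of the under-strand. Killing $\delta_e$ imposes $b = b'$. Each strand then has a single generator, and these commute, so the Wirtinger relations of the changed crossing hold as well. Hence killing $\delta_e$ for all $e \in E$ gives a quotient of the group of the unknot. This is abelian, so the longitude is trivial in it.
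\end{proof}

\subsection{Knotting a solid torus}
We can now prove the result stated in the introduction.

\general*

\begin{proof}
Fix $c \in C$ and set $L := K(c)$. We will construct a solid torus $V \subset S^3$, containing $K$ and the balls in which the crossing changes take place, and an orientation-preserving embedding $f \colon V \to S^3$ such that
\begin{enumerate}
\item[(a)] $f(K(A))$ is equivalent to $K(A)$ whenever $c \notin A$ or $A = C$;
\item[(b)] $f(L)$ is prime.
\end{enumerate}
After an isotopy, the images of the balls are crossings in a diagram of $f(K)$. This is a new diagram of $K$ with an unknotting set of size $|C|$, in which $K(c)$ has become prime and every other $K(e)$ has kept its knot type. Doing this for each crossing in turn proves the theorem.

\smallskip
\emph{The construction.}
For $e \in C$, define $B_e$, $\delta_e$, and $D_e$ using the diagram of $L$. Set $x := \delta_c$ and $D_x := D_c$. Then $D_x$ is disjoint from $K(A)$ whenever $c \notin A$.

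As $C \setminus \{c\}$ is an unknotting set for $L$, Lemma~\ref{lem:circle} expresses the longitude of $L$ as a product of conjugates of the $\delta_e^{\pm 1}$ with $e \neq c$. Take disjoint parallel copies of the discs $D_e$, one for each factor. Join them, in order, to a small disc at the basepoint by thin bands along the conjugating paths, adding half-twists as needed to get the right signs. By general position, the bands can be chosen embedded, disjoint from each other and from $L$, and outside all the balls. The result is a disc $D_y$, disjoint from $K(C)$ and $D_x$, whose boundary $y$ is homotopic in $S^3 \setminus L$ to the longitude. Note that neither $x$ nor $y$ bounds a disc in $S^3 \setminus L$, by Lemma~\ref{lem:circle} and because $L$ is non-trivial.

Extend $D_y$ by a thin tongue, avoiding $L$ and the interiors of the balls, until it touches $D_x$ at a single boundary point, as the two meridian discs of a standard torus do. Thicken $x$ and $y$ to thin annuli, transverse to their discs and overlapping in a square. Their union is a once-punctured torus $\Sigma$ with $\Sigma \cap D_x = x$ and $\Sigma \cap D_y = y$. It is disjoint from every $K(A)$, and from the balls once we shrink them slightly.

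Compressing $\Sigma$ along either $D_x$ or $D_y$ gives a disc. So $\partial \Sigma$ is unknotted, and the complement of a thin open tubular neighbourhood of it is a solid torus $V$. We replace $\Sigma$ by $\Sigma \cap V$, so that the two compressions give meridian discs of $V$. Let $f$ be an orientation-preserving diffeomorphism from $V$ to a tubular neighbourhood of a trefoil.

\smallskip
\emph{Proof of \textup{(a)}.}
If $c \notin A$ or $A = C$, then $K(A)$ misses one of these two meridian discs, and so lies in a ball in $V$. On this ball, $f$ is isotopic to the inclusion.

\smallskip
\emph{Proof of \textup{(b)}.}
We claim that $\Sigma$ is incompressible in $V \setminus L$. Suppose that $\Delta$ is a compressing disc. If $\partial \Delta$ is non-separating in $\Sigma$, replace $\Delta$ by two parallel copies of it, banded together along a dual curve in $\Sigma$. So we may assume that $\partial \Delta$ is parallel to $\partial \Sigma$ and, after an isotopy, disjoint from $x \cup y$. Then $\Delta$ and part of $\Sigma$ form a torus $T \subset S^3 \setminus L$ containing $x \cup y$. It bounds a solid torus, in which one of the unknots $x$ and $y$ is homologically non-trivial. This solid torus is therefore unknotted, and $T$ is standard. A $(p,q)$-curve on $T$ has surface framing $\pm pq$, while the discs $D_x$ and $D_y$ show that $x$ and $y$ have surface framing zero. As $x$ and $y$ cross once, they are meridians of the two solid tori bounded by $T$. One of these solid tori misses $L$, so $x$ or $y$ bounds a disc in $S^3 \setminus L$. This contradiction proves the claim.

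By the claim, the meridian $\partial \Sigma$ of $V$ is non-trivial in $\pi_1(V \setminus L)$, so $L$ meets every meridian disc of $V$. It follows that $V \setminus L$ is irreducible, that $f(\partial V)$ is incompressible in $S^3 \setminus f(L)$, and that $f(L)$ is non-trivial. Every loop on $\Sigma$ has linking number zero with $L$, since $x$ and $y$ do. Every loop on $f(\partial V)$ has linking number zero with $f(L)$, since $L$ misses $\Sigma$ and is thus null-homologous in $V$. So Lemma~\ref{lem:innermost} applies to both of these surfaces.

Suppose that a sphere bounds a local knot of $f(L)$ on both sides. By Lemma~\ref{lem:innermost}, we can move it off $f(\partial V)$, and hence into $f(V)$. One of its two sides then lies in the interior of $f(V)$, and the preimage of this side is a local knot $Q \subset V$ of $L$. By Lemma~\ref{lem:innermost} again, we can move $\partial Q$ off $\Sigma$ within $V$. As $\Sigma$ is connected and reaches $\partial V$, it now lies outside $Q$. So $y$ misses $Q$, contradicting Lemma~\ref{lem:longitude}. Hence $f(L)$ is prime.
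\end{proof}

\begin{rem}
Theorem~\ref{thm:general} applies to any unknotting set of size $u(K)$ when $u(K) \ge 2$, which holds for all composite knots by Scharlemann~\cite{Scharlemann}. So Theorem~\ref{thm:sum} is also true with $|C| = u(K_1 \# K_2)$. The prime knots that we obtain are satellites, whereas the examples found by computer in~\cite{Applebaum} are hyperbolic.
\end{rem}

\end{document}
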